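# Eigenvalues of trained real Wishart product matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic spectra of the factors, and of all partial products, of a real Wishart product matrix whose law has been reweighted by an arbitrary function of the full product. This law is the posterior of a Bayesian deep linear network with i.i.d. Gaussian priors. The depth is fixed, and all widths, including the input and output dimensions, grow proportionally. We assume that the full product has maximal rank, and that its nonzero singular values stay in a compact subset of $(0,\infty)$ and have a limiting distribution. We prove that Müller's polynomial equation survives training once one of its factors is replaced by a function that is common to all layers and is explicit in the spectrum of the full product. If the norm of the full product also converges, we find the limiting maximum eigenvalue of every partial product, outliers included.

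## 1 Introduction

This note concerns the eigenvalues of the Wishart product matrices

$$K_I=(X_k\cdots X_{i+1})^\top(X_k\cdots X_{i+1}),\qquad I=\{i,\dots,k\},\quad 0\le i<k\le L, \tag{1}$$

built from factors $X_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$. We write $T=X_L\cdots X_1$ and $K=T^\top T$. The depth $L$ is fixed, and $n_\ell=\lfloor\alpha_\ell N\rfloor$ with $\alpha_\ell>0$ and $N\to\infty$. Let $\mu_{I,N}$ place mass $1/N$ on each of the $\min_{\ell\in I}n_\ell$ largest eigenvalues of $K_I$. All other eigenvalues vanish.

Under the *prior* $\mathbb P_0$, all entries of all factors are independent $\mathcal N(0,1/N)$ variables. Müller [1] showed that $\mu_{I,N}$ then has a limit $\mu_I$, whose moment generating function $M(x)=\int a(x-a)^{-1}\mu_I(da)$ solves

$$x=\frac1M\prod_{\ell\in I}(M+\alpha_\ell). \tag{2}$$

Akemann, Ipsen and Kieburg [2] located the edges of the spectrum. Zavatone-Veth and Pehlevan [3] derived both results by the replica method and extended them to structured factors. They closed by asking which spectra result from the non-Gaussian factors of trained Bayesian neural networks.

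We answer this question for linear networks, in terms of the spectrum of the learned map $T$. A *trained ensemble* is any probability law of the form $F(T)\,d\mathbb P_0$, or any weak limit of such laws at fixed $N$. This covers every dataset, loss function and temperature, as well as conditioning on the value of $T$. We make one assumption.

**Assumption A.** With probability tending to one, the $\min_\ell n_\ell$ largest eigenvalues of $K$ lie in a fixed compact subset of $(0,\infty)$. Their measure $\mu_{\{0,\dots,L\},N}$ converges weakly, in probability, to a deterministic measure $\mu$.

We prove that under this assumption the spectra are governed by

$$x=\Psi(s)\prod_{\ell\in I}(s+\alpha_\ell), \tag{3}$$

where $\Psi$ is computed from $\mu$ and does not depend on $I$. The prior has $\Psi(s)=1/s$. If $\lambda_{\max}(K)$ also converges, a one-dimensional minimization gives the limit of $\lambda_{\max}(K_I)$.

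### 1.1 Trained products in machine learning and random matrix theory

Suppose a network interpolates labels $Y$ on $P$ linearly independent inputs, the columns of a matrix $\Phi$. Restricting $X_1$ to the span of the inputs gives $n_0=P$ and $T=Y(\Phi^\top\Phi)^{-1/2}$. The matrix $K_{\{0,\dots,\ell\}}$ is then the kernel of layer $\ell$, whitened by the input Gram matrix. Earlier work on this posterior covers three regimes.

- With finitely many examples, the kernels solve finite matrix equations [4].
- With finitely many outputs, the posterior is described by kernel renormalization [5], with exact results in [6, 7].
- With examples, outputs and widths all proportional, neither reduction applies. This regime is left open in [8], and it is the one treated here.

Spectra along gradient descent, a different problem, are studied in [9].

The closest spectral result we know concerns two square factors whose product is a multiple of an orthogonal matrix. There the limit is a free generalized inverse Gaussian law [10]. In general, the asymptotics of spherical integrals [11, 12] lead to a variational problem over paths of measures. To our knowledge it has not been solved for this model, and its exponential scale $N^2$ is too coarse to detect individual eigenvalues.

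Several ideas below come from elsewhere. The polynomial change of variable in §2.1 is modeled on planar solutions of external-field matrix models [13, 14]. The conservation of $\Psi$ is a form of the method of characteristics for Matytsin's Burgers equation [11]. For equal widths, the action of Appendix B reduces to the energy associated with Ginibre products in [15], and the same ratio of Vandermonde determinants appears in [16]. The symmetry of the prior spectrum in the widths is due to Ipsen and Kieburg [17]. Our treatment of extreme eigenvalues adapts the barrier method of [18, 19, 20].

### 1.2 Roadmap

- In §2, we define $\Psi$, describe the method, and state the limiting spectra.
- In §3, we state the limiting maximum eigenvalues and work out an example.
- In §4, we list what remains open.
- Appendices A and B set up a Markov chain on spectra and the calculus of $\Psi$.
- Appendices C and D analyze that chain, and Appendix E deduces the theorems.

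## 2 Width-raising approach to computing the spectrum

### 2.1 A transform adapted to the widths

Let $\alpha=(\alpha_0,\dots,\alpha_L)$ be any list of widths, and let $\mu$ be a compactly supported measure on $[0,\infty)$ of mass $\min_\ell\alpha_\ell$. In this construction we relabel the widths so that $\alpha_0$ is the smallest, and the index $l$ runs over $1,\dots,L$.

For $b\in\mathbb R^L$, put $Q(z)=\prod_l(z+b_l)$. For $a\ge0$, let $\zeta(a)$ be the largest real root of $Q(z)=a$, and set

$$y_l(a)=\zeta(a)+b_l,\qquad w(a)=\Big(\sum_l\frac1{y_l(a)}\Big)^{-1},\qquad p_l(a)=\frac{w(a)}{y_l(a)},$$

with $w(0)=0$. The root $\zeta(a)$ is convex in $b$, because the set $\{y\ge0:\prod_l y_l\ge a\}$ is convex. For $a>0$ we have $\partial\zeta/\partial b_l=-p_l$ and $\sum_lp_l=1$.

We fix $b$ as the unique minimizer of $\frac12\sum_l(b_l-\alpha_l)^2+\int\zeta\,d\mu$. If $\mu$ has no atom at zero, this means

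$$b_l=\alpha_l+\int p_l\,d\mu. \tag{4}$$

Now define

$$m(z)=z-\int\frac{w(a)}{z-\zeta(a)}\,\mu(da),\qquad \mathfrak m(x)=m(\zeta(x)). \tag{5}$$

To the right of the support of $\mu$, the function $\mathfrak m$ is analytic, has positive derivative, and tends to $+\infty$. For large $s$ we may therefore set

$$\Psi[\mu,\alpha](s)=\frac{\mathfrak m^{-1}(s)}{\prod_{\ell=0}^L(s+\alpha_\ell)}. \tag{6}$$

### 2.2 The width-raising method

Append fresh Gaussian rows to $X_L$, one at a time. After many rows, $T^\top T$ is nearly proportional to the kernel of the preceding layer. Raising a width to infinity therefore removes a layer.

Along this process the spectrum of $T$ is a Markov chain. In the coordinate $\zeta$, each step is close to a Gaussian rank-one update. An average step multiplies $\mathfrak m^{-1}(s)$ by about $1+1/(N(s+\alpha_L))$. It multiplies the denominator of (6) by the same factor, so $\Psi$ is conserved.

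### 2.3 Spectra for trained factors

**Theorem 1.** *Consider a sequence of trained ensembles satisfying Assumption A, and put $\Psi=\Psi[\mu,\alpha]$. For every $I$ as in (1), $\mu_{I,N}$ converges weakly, in probability, to a measure $\mu_I$. It is the unique compactly supported measure on $[0,\infty)$ of mass $\min_{\ell\in I}\alpha_\ell$ such that*

$$\Psi[\mu_I,(\alpha_\ell)_{\ell\in I}](s)=\Psi(s)\quad\text{for all large }s.$$

*Explicitly, let $s=\mathfrak m_I(x)$ be the solution of (3) that tends to $+\infty$ with $x$. It continues analytically to the upper half-plane, and on $(0,\infty)$*

$$x\,\mu_I(dx)=\lim_{\epsilon\downarrow0}\frac1\pi\operatorname{Im}\mathfrak m_I(x+i\epsilon)\,dx \tag{7}$$

*in the sense of distributions.*

For a single factor $X_\ell$, definition (5) gives $\mathfrak m_I(x)=x-\alpha_{\ell-1}-\alpha_\ell-M(x)$. The moment generating function of every trained weight matrix thus satisfies

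$$x=\Psi(x-\alpha_{\ell-1}-\alpha_\ell-M)\,(x-\alpha_{\ell-1}-M)(x-\alpha_\ell-M). \tag{8}$$

Conversely, (8) determines $\Psi$ from $M$. The limiting spectrum of any one weight matrix therefore determines those of all the other weight matrices, of all partial products, and of $T$.

As a check, take the prior with one width strictly smaller than the rest, so that Assumption A holds. The Marchenko–Pastur equation $xM=(M+\alpha_{\ell-1})(M+\alpha_\ell)$ is (8) with $\Psi(s)=1/s$. Equation (3) then becomes Müller's polynomial (2), of which $M$ and $\mathfrak m_I$ are two different roots.

## 3 Width-raising approach to computing the maximum eigenvalue

### 3.1 The barrier method

At finite $N$, the function $\mathfrak m$ maps $(\lambda_{\max},\infty)$ onto the real line. Each point $\mathfrak m^{-1}(s)$ is therefore an upper barrier for the spectrum. It moves according to the conservation law until an eigenvalue comes close to it. We show that an optimally chosen barrier stays far enough away.

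A single eigenvalue can be displaced at a cost of order $N$ in log-probability. We must therefore control the law of the whole chain up to factors $e^{o(N)}$, which we do in Appendix D.

### 3.2 Maximum eigenvalues for trained factors

**Theorem 2.** *In the setting of Theorem 1, suppose also that $\lambda_{\max}(K)$ converges in probability to a constant $\theta$. Let $I\ne\{0,\dots,L\}$ and $\alpha_*=\min_{j\notin I}\alpha_j$. Then, in probability,*

$$\lambda_{\max}(K_I)\longrightarrow\inf\left\{\frac{a}{\prod_{j\notin I}(\mathfrak m(a)+\alpha_j)}\ :\ a>\theta,\ \ \mathfrak m(a)>-\alpha_*\right\}. \tag{9}$$

*If $\theta=\max\operatorname{supp}\mu$, this limit equals $\max\operatorname{supp}\mu_I$.*

In particular, a layer can have an outlier above its bulk only if the learned map has one.

### 3.3 A spiked isometry

Take $\alpha_0=1$ and $\alpha_1=\dots=\alpha_L=\alpha\ge1$. Suppose that all eigenvalues of $K$ equal $d^L$, except for one equal to $\theta\ge d^L$. Then $b_l=\alpha+1/L$. With $y=a^{1/L}$ and $I=\{0,\dots,\ell\}$ for $1\le\ell<L$, the ratio in (9) is

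$$x_\ell(y)=y^\ell\left(\frac{y-d}{y-d-1/L}\right)^{L-\ell},\qquad y>d+1/L.$$

Let $y_\ell^*$ be the larger root of $(y-d)(y-d-1/L)=(1/\ell-1/L)\,y$. Theorem 2 gives

$$\lambda_{\max}(K_{\{0,\dots,\ell\}})\longrightarrow x_\ell\big(\max\{y_\ell^*,\theta^{1/L}\}\big).$$

This is a transition of Baik–Ben Arous–Péché type [21], with one threshold per layer. The thresholds $y_\ell^*$ decrease with $\ell$. A growing spike thus produces an outlier first in the last hidden kernel, and then in successively earlier ones.

For $L=2$, $\ell=1$ and no spike, the limit is $d+1+\sqrt{2d+1}$. This agrees with the upper edge of the corresponding free generalized inverse Gaussian law [10].

## 4 Conclusion

For a well-conditioned learned map, Bayesian training changes the spectral equation of a Wishart product only through the function $\Psi$. At positive temperature, the posterior spectrum of $T$ is an input to our formulas, and we have not computed it from the data. We have also not treated minimum eigenvalues, edge fluctuations, ill-conditioned maps, structured priors or nonlinear networks. The last two lack the symmetry in the widths on which the proof rests.

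## A Exact properties of the width-raising chain

The *spectrum* of a matrix is the list $a$ of its nonzero squared singular values. We write $\Delta(a)$ for its Vandermonde product and $\det a=\prod_ia_i$. At finite $N$ we put $\alpha_\ell=n_\ell/N$ and $\mu=N^{-1}\sum_i\delta_{a_i}$. "Whp" means with probability tending to one.

We begin with a reduction. Weak limits are handled by approximating at each $N$, so we may assume the law is $F(T)\,d\mathbb P_0$. By orthogonal invariance, the law of the spectrum of $K_I$ given that of $T$ is then the same as under $\mathbb P_0$. It therefore suffices to condition $\mathbb P_0$ on deterministic spectra that obey the hypotheses. We may discard a null set of spectra at each $N$.

### A.1 Step I: Bounding the trained factors

The following is a posterior version of the balancedness property of deep linear networks [22].

**Lemma 1.** *For each $R$ there is $C$ such that $\mathbb P_0(\max_\ell\|X_\ell\|>C\mid T)\le Ce^{-N}$ for almost every $T$ with $\|T\|\le R$.*

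*Proof.* Put $\Lambda=\max_\ell\|X_\ell\|^2$, $P=X_\ell X_\ell^\top$ and $P'=X_{\ell+1}^\top X_{\ell+1}$. Fix a unit vector $u\in\mathbb R^{n_\ell}$ and a small $\eta>0$. Scale the output of $X_\ell$ along $u$ by $(1+\eta)^{-1/2}$, and the input of $X_{\ell+1}$ along $u$ by $(1+\eta)^{1/2}$. This change of variables preserves $T$, so

$$\mathbb E_0\Big[\exp\Big(\tfrac{N\eta}{2(1+\eta)}\,u^\top(P-(1+\eta)P')u\Big)\,\Big|\,T\Big]=(1+\eta)^{(n_{\ell-1}-n_{\ell+1})/2}\le e^{CN}.$$

The same bound holds with $P$ and $P'$ exchanged. Markov's inequality and a union bound over an $\eta$-net give $\|P-P'\|\le E:=C_\eta+C\eta\Lambda$ for all $\ell$, with the stated probability.

Replacing each $P'$ by $P$, repeatedly, gives $\|K-(X_1^\top X_1)^L\|\le CE\Lambda^{L-1}$. We also have $\|X_1\|^2\ge\Lambda-LE$. For small $\eta$, these two inequalities bound $\Lambda$ in terms of $\|K\|$. ∎

### A.2 Step II: Constructing the chain

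We use two Markov kernels on spectra.

- $\mathcal G_n$ multiplies a matrix on the left by a prior factor with $n$ rows.
- $\mathcal D_n$ acts on spectra with at most $n$ entries. It takes a left orthogonally invariant matrix with $n$ rows and the given spectrum, and deletes its last row.

By transposition, both may equally act on the right. Acting once on each side shows that $\mathcal G_n$ and $\mathcal G_{n'}$ commute. It also shows that $\mathcal D_n$ and $\mathcal D_{n'}$ commute on spectra with at most $\min(n,n')$ entries. Commutation and transposition imply that the prior law of the spectrum is symmetric in all $L+1$ widths [17].

Under the prior, the spectrum of $K$ arises from that of $K_I$ by applying $\mathcal G_{n_j}$ for each $j\notin I$, in any order. The conditional law we want is therefore a composition of the Bayes reversals of these kernels, again in any order. We call each such reversal the *removal* of a width.

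Next, $\mathcal D_{n_j+1}$ maps the prior law with width $n_j+1$ to the prior law with width $n_j$. Its Bayes reversal is one step of the *raising chain*. We record two facts about this chain.

**Realization.** Place width $j$ at the output, and write $T=X_LB$. Condition on the spectrum of $T$, and append independent prior rows to $X_L$. The successive spectra form the raising chain, because under the prior the reversed sequence is Markov with kernels $\mathcal D_n$. In particular, successive spectra interlace.

**Path independence.** If several widths are raised, the final law depends only on the initial and final multisets of widths. Indeed, these multisets fix how often each $\mathcal D_n$ occurs in the reversed path. Commuting adjacent kernels sorts every such path into decreasing order of $n$.

From now on $n_0$ denotes the smallest width. Write the prior density of the ordered spectrum as a constant times $f(a)\Delta(a)(\det a)^{-(n_0+1)/2}$. If one outer width is $n_0$ and the other is $n$, then $T$ has Lebesgue density proportional to $f(a)(\det a)^{-n/2}$.

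A superscript $+$ marks the next state of the chain. Put

$$J(a,a^+)=\Delta(a^+)\prod_{i,k}|a_k^+-a_i|^{-1/2}.$$

We use two classical Jacobians, both consequences of Cauchy's determinant (see [23]). Suppose that $\prod_k(x-a_k^+)/\prod_i(x-a_i)$ equals

$$1-\sum_i\frac{v_i^2}{x-a_i},\qquad\text{or}\qquad x+e-\sum_i\frac{v_i^2}{x-a_i}.$$

Then $dv$ in the first case, and $dv\,de$ in the second, is mapped to a constant times $J(a,a^+)\,da^+$ on interlacing lists.

It follows that the transition law is proportional to

$$\frac{f^+(a^+)}{f(a)}\,J(a,a^+)\,(\det a)^{-1/2}\Big(\frac{\det a^+}{\det a}\Big)^{-(n_j+1+\mathbf 1_{j=0})/2}da^+, \tag{10}$$

with a constant that depends only on the widths. For $j\ge1$, put $n_0$ at the input. A new row $v$ adds $vv^\top$ to $T^\top T$, and the first Jacobian gives (10).

For $j=0$, which we use only when $n_0$ is strictly smallest, put $n_1$ at the input. The new row has components $v_i$ along the right singular vectors of $T$, and an orthogonal part $v_\perp\in\mathbb R^{n_1-n_0}$. It borders $TT^\top$ by the entries $\sqrt{a_i}\,v_i$, and $|v_\perp|^2=\det a^+/\det a$. Polar coordinates for $v_\perp$ and the second Jacobian give (10).

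### A.3 Step III: Confining the chain

A *stage* raises a single width $\alpha_j$ from $\alpha_{\rm in}$ to $\alpha_{\rm out}$, in a product with $L\ge2$. We use three kinds:

- **(S1)** $j\ge1$ and $\alpha_{\rm out}$ is bounded.
- **(S2)** $j=0$ and $\alpha_{\rm out}\le\min_{l\ge1}\alpha_l-c$ for some $c>0$.
- **(S3)** $j=L$, $\alpha_{\rm in}\ge1+\max_{l<L}\alpha_l$ and $\alpha_{\rm out}=N^6$.

All width ratios converge, except $\alpha_{\rm out}$ in (S3). In (S2) and (S3) we label the widths so that $\alpha_1=\min_{l\ge1}\alpha_l$. Let $\mathcal K_R$ be the set of spectra with all $a_i/\alpha_j\in[1/R,R]$.

**Lemma 2.** *For each $R_0$ there are $R$ and $C$ such that, whp, a stage started in $\mathcal K_{R_0}$ stays in $\mathcal K_R$, and*

$$N\sum_{i\in\mathcal I}v_i^2\le C(|\mathcal I|+\log^2N)$$

*at every step and for every interval of indices $\mathcal I$. Here $v_i$ are the components of the new row along the current right singular vectors.*

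*Proof.* Use the realization above. By Lemma 1 we may assume that all factors are bounded. Given the factors, the new rows are independent Gaussian vectors with covariance $B^\top B/N\preceq C/N$. Gaussian tail bounds and a union bound over polynomially many events give the displayed inequality. They also give $\|X_L\|^2\le C\alpha_j$ at all times, which bounds the spectrum from above.

For the lower bound with $j\ge1$, note that $B$ is bounded below because $T$ is. Once $\alpha_j$ exceeds a large constant, the enlarged $X_L$ is bounded below by $c\sqrt{\alpha_j}$ whp. Before that time, it is enough that eigenvalues only increase.

For $j=0$, let $V_L$ be the output space and $V_{\ell-1}=X_\ell^\top V_\ell$. The restrictions $X_\ell^\top|_{V_\ell}$ determine $T$. They are bounded below, since they are bounded above and their product is bounded below. Given these restrictions, the maps $X_\ell^\top|_{V_\ell^\perp}$ are still independent Gaussian matrices.

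Define $V_\ell'\supset V_\ell$ in the same way at the end of the stage. Then $X_\ell^\top|_{V_\ell'}$ consists of the old restriction and a fresh Gaussian block. Project that block off the range of the old restriction. By (S2), the result has at least $cN$ more rows than columns, so it is bounded below whp. The final product is therefore bounded below. Interlacing gives the same bound at all intermediate times. ∎

## B Calculus of the transform

### B.1 Step I: Continuity and inversion

For $\theta>0$ with $\theta\ge\max\operatorname{supp}\mu$, define the *barrier*

$$x(s)=\inf\{a>\theta:\mathfrak m(a)\ge s\}. \tag{11}$$

At finite $N$ we take $\theta=\max_ia_i$, so that $x=\mathfrak m^{-1}$ on all of $\mathbb R$.

**Lemma 3.**

(i) *The objects $b$, $m$, $\Psi$ and $x$ are continuous in $(\mu,\alpha,\theta)$, for weak convergence with uniformly bounded supports. This remains true when $L\ge2$ and one width $\alpha_j$ tends to infinity, if $a$, $\theta$ and $x$ are divided by $\alpha_j$. The limit is then the system without that width.*

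(ii) *The function $\mathfrak m$ continues analytically to the upper half-plane, and (7) holds for $\mu$ and $\mathfrak m$. Hence $\alpha$ and the restriction of $\Psi$ to any interval of large $s$ determine $\mu$.*

*Proof.* (i) Both $\zeta$ and $w$ are continuous in $(a,b)$, and $b$ minimizes a strongly convex function. The subgradients of $-\zeta$ are probability vectors, so $b_l\in[\alpha_l,\alpha_l+\alpha_0]$. As $\alpha_j\to\infty$, we therefore have $y_j=\alpha_j+O(1)$, and

$$\prod_{l\ne j}y_l=\frac a{\alpha_j}\big(1+O(1/\alpha_j)\big). \tag{12}$$

The objective functions converge uniformly, so their minimizers converge. Continuity of $x$ follows because $\mathfrak m$ is strictly increasing.

(ii) The critical values of $Q$ are real. The inverse branch $\zeta$ therefore continues across $(0,\infty)$ to the upper half-plane. It takes no real value there, so $\mathfrak m$ is analytic there too.

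Since $\zeta'=w/a$, the kernel

$$\frac a{x-a}-\frac{w(a)}{\zeta(x)-\zeta(a)}$$

has a removable singularity at $x=a$. Thus $\mathfrak m(x)+\int a(x-a)^{-1}\mu(da)$ is real analytic on $(0,\infty)$. Stieltjes inversion gives (7), and the total mass fixes $\mu(\{0\})$. ∎

### B.2 Step II: Constructing the action

In this step $\mu$ is any finite atomic measure on $(0,\infty)$. Define

$$h_l(z)=1-\int\frac{p_l\,d\mu}{z-\zeta},\qquad \kappa_{jl}=1+\int\frac{w}{y_jy_l}\,d\mu,\qquad k(a,\tilde a)=\frac{a-\tilde a}{\zeta(a)-\zeta(\tilde a)},$$

with $k(a,a)=Q'(\zeta(a))=a/w(a)$. Write $\langle\nu,\tilde\nu\rangle=\iint\log k\,d\nu\,d\tilde\nu$. Equation (4) gives

$$m(z)+\alpha_l=(z+b_l)h_l(z),\qquad \alpha_l-\alpha_j=(b_l-b_j)\kappa_{jl}. \tag{13}$$

The second identity follows from the first by evaluating at $z=-b_l$. Summing $h_l$ over $l$ gives

$$L-\sum_l\frac{\alpha_l}{z+b_l}-\int\frac{d\mu}{z-\zeta}=m(z)\frac{Q'(z)}{Q(z)}. \tag{14}$$

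Finally, set

$$V(a)=\sum_l(y_l-\alpha_l\log y_l)+\int\log k(a,\cdot)\,d\mu,$$

$$U_j=-\int\log y_j\,d\mu+\sum_l\big[(\alpha_l-\alpha_j)(\log\kappa_{jl}-1)+b_l-b_j\big].$$

By (14),

$$\mathfrak m(a)=aV'(a)-a\int\frac{\mu(d\tilde a)}{a-\tilde a}. \tag{15}$$

**Lemma 4.** *Under a variation $(\dot\mu,\dot\alpha_j)$ with $j\ge1$,*

$$\dot V(a)=\int\log k(a,\cdot)\,d\dot\mu-\dot\alpha_j\log y_j(a). \tag{16}$$

*Let $S=\int_0^1\!\int V(a;t\mu)\,\mu(da)\,dt$. Along a line in the direction $(\dot\mu,\dot\alpha_j)$,*

$$\dot S=\int V\,d\dot\mu+\dot\alpha_jU_j,\qquad \ddot S=\langle\dot\mu,\dot\mu\rangle-2\dot\alpha_j\int\log y_j\,d\dot\mu-\dot\alpha_j^2\sum_{l\ne j}\log\kappa_{jl}. \tag{17}$$

*Proof.* The solution of (4) is smooth by the implicit function theorem. Put $z=\zeta(a)$. Then (13) and (14) give

$$\frac{\partial V}{\partial b_l}=1-\frac{\alpha_l}{y_l}-\int\frac{p_l\,d\mu}{z-\zeta}-p_l\frac{m}{w}=h_l-\frac{\alpha_l+m}{y_l}=0.$$

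The variation of $b$ therefore does not contribute, which proves (16). Since $k$ is symmetric, $V$ is a closed one-form in $\mu$, and $S$ is its primitive.

Suppose next that the $\alpha_l$ are distinct. Substitute $\kappa_{jl}=(\alpha_l-\alpha_j)/(b_l-b_j)$ in $U_j$. For $l\ne j$, the derivative of the resulting expression in $b_l$ is

$$\int\frac{p_l}{y_j}\,d\mu-\frac{\alpha_l-\alpha_j}{b_l-b_j}+1=0.$$

The expression is invariant under a common shift of $b$, so its derivative in $b_j$ also vanishes. Hence $U_j$ has $\mu$-derivative $-\log y_j$ and $\alpha_j$-derivative $-\sum_{l\ne j}\log\kappa_{jl}$.

By (16), $\partial S/\partial\alpha_j$ has the same $\mu$-derivative as $U_j$. Both vanish at $\mu=0$, so they are equal. The case of equal widths follows by continuity. ∎

Define the *remainder*

$$\mathcal R(a)=\log f(a)+\tfrac12N^2S.$$

For $L=1$ it is constant, by the Wishart density formula.

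## C Computing one step of the chain

### C.1 Step I: Passing to Gaussian coordinates

All functions below are built from the current state $a$, and a subscript $i$ denotes evaluation at $a_i$. Put $\delta=\sum_k\delta_{a_k^+}-\sum_i\delta_{a_i}$ and $\zeta_k^+=\zeta(a_k^+)$. By interlacing, there are unique numbers $g_i^2\ge0$ and $\hat\alpha$ such that

$$\hat m(z):=z+\hat\alpha-\frac1N\sum_i\frac{w_ig_i^2}{z-\zeta_i}=(z+b_j)\frac{\prod_k(z-\zeta_k^+)}{\prod_i(z-\zeta_i)}. \tag{18}$$

The factor $z+b_j$ is omitted when $j=0$. We call $(g,\hat\alpha)$ the *move*. The signs of the $g_i$ play no role.

For $j\ge1$, the value of $\hat\alpha$ is fixed by $\hat m(-b_j)=0$. We put

$$u_i^2=\frac{p_{ij}g_i^2}N,\qquad q_{il}=\frac{w_i}{y_{ij}y_{il}\kappa_{jl}},\qquad \rho_l=1+\frac1N\sum_iq_{il}(g_i^2-1),$$

and let $\gamma$ be the standard Gaussian law of $g$.

For $j=0$, we put

$$u_i^2=\frac{w_ig_i^2}N,\qquad \tau_l=-\hat m(-b_l)=\alpha_l-\hat\alpha-\frac1N\sum_ip_{il}(g_i^2-1),\qquad \rho_l=\frac{\tau_l}{\alpha_l-\alpha_0}.$$

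In this case, under $\gamma$, the vector $g$ is standard Gaussian and $N\tau_1$ is an independent $\chi^2$ variable with $n_1-n_0+2$ degrees of freedom.

With $U_0=0$, define $H$ by $N^2(S^+-S)=N\int V\,d\delta+NU_j+H$. By Taylor's formula, $H=\int_0^1(1-t)\ddot S_t\,dt$. Here $\ddot S_t$ is (17) along the segment between the two states, with $\dot\mu=\delta$ and $\dot\alpha_j=\mathbf 1_{j\ge1}$.

Let $\varphi(\rho)=\rho-1-\log\rho$, and define

$$2\mathcal B=\langle\delta,\delta\rangle-\int\log w\,d\delta-\mathbf 1_{j=0}\int\log a\,d\delta-H,$$

$$\mathcal W=\exp\Big(\mathcal B-\frac N2\sum_l(\alpha_l-\alpha_j)\varphi(\rho_l)\Big).$$

When $j=0$, the term $l=1$ is omitted from $\mathcal W$, since it is already part of $\gamma$.

**Lemma 5.** *The law of the move is $\mathcal We^{\mathcal R^+(a^+)-\mathcal R(a)}\,d\gamma$ times a constant that depends only on the widths.*

*Proof.* Changing variables from $a^+$ to $\zeta^+$ gives

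$$J(a,a^+)\,da^+=\exp\Big(\tfrac12\langle N\mu+\delta,\delta\rangle+\tfrac12\sum_k\log Q'(\zeta_k^+)\Big)\,J(\zeta,\zeta^+)\,d\zeta^+.$$

By the Jacobians of §A.2, $J(\zeta,\zeta^+)\,d\zeta^+$ is proportional to $\prod_ip_{ij}^{1/2}\,dg$ for $j\ge1$, and to $\prod_iw_i^{1/2}\,dg\,d\tau_1$ for $j=0$.

Insert these expressions and $f=e^{\mathcal R-N^2S/2}$ in (10). The term $\langle N\mu,\delta\rangle$ cancels against the last term of $V$. Apart from $2(\mathcal R^+-\mathcal R)$ and a constant, twice the log-density is

$$2\mathcal B-N\sum_l\int\big(y_l-(\alpha_l-\alpha_j)\log y_l\big)\,d\delta-\mathbf 1_{j\ge1}\Big(NU_j+\sum_i\log y_{ij}\Big). \tag{19}$$

For $j\ge1$, equation (18) gives $\int y_l\,d\delta=|u|^2$ and $\int\log y_l\,d\delta=\log(\kappa_{jl}\rho_l)$. Since $\sum_l(b_l-b_j)/y_l=L-1/p_j$, we also have

$$NL|u|^2=|g|^2+N\sum_l(b_l-b_j)(\kappa_{jl}\rho_l-1).$$

By (13) and the definition of $U_j$, expression (19) equals

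$$2\mathcal B-|g|^2-N\sum_l(\alpha_l-\alpha_j)\varphi(\rho_l).$$

For $j=0$, we have $\int\log y_l\,d\delta=\log\tau_l$ and $N\sum_l\int y_l\,d\delta=|g|^2+N\sum_l\tau_l$. This gives the same expression up to a constant. ∎

### C.2 Step II: Normalizing the step

Let $a\in\mathcal K_R$. Call a move *admissible* if

$$\sum_{i\in\mathcal I}g_i^2\le R_1(|\mathcal I|+\log^2N)\quad\text{for every interval }\mathcal I,$$

and, when $j=0$, also $\tau_1\in[1/R_1,R_1]$. For large $R_1$, inadmissible moves have $\gamma$-probability smaller than any power of $1/N$.

For large $R_1$, all moves of the raising chain are admissible whp. Indeed, comparing residues in the variables $a$ and $\zeta$ gives

$$u_i^2\,Q'(\zeta_i)\exp\int\log k(a_i,\cdot)\,d\delta=a_i^{\mathbf 1_{j=0}}\,v_i^2.$$

When both states are in $\mathcal K_R$, interlacing bounds the integral, so $g_i^2\le CNv_i^2$. It also bounds $\log\tau_1=\int\log y_1\,d\delta$. Lemma 2 now applies.

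Constants below may depend on $R$ and $R_1$. We use three elementary bounds for admissible moves.

1. The new state lies in some $\mathcal K_{R'}$. For $j=0$, the lower bound follows from $\int\log y_1\,d\delta=\log\tau_1$ and interlacing.
2. For $j\ge1$ we have $|u|^2\le C/\alpha_j$, and hence $|\int F\,d\delta|\le C\alpha_j^{-1}\sup|aF'|$. For $j=0$ we have $|\int F\,d\delta|\le C\sup(|F|+|aF'|)$.
3. The functions $\log k$, $\log w$ and $\log y_l$ have bounded derivatives of each positive order in $(\log a,b)$. Those of $\log y_j$ are $O(1/\alpha_j)$.

By strong convexity, $b$ moves by $O(1/N)$ along the segment between the two states. It follows that $\mathcal B=O(1)$.

Let $Z(a)=\mathbb E_\gamma[\mathcal W;\text{admissible}]$. The *reference step* has law $\mathcal W\,d\gamma/Z$ on admissible moves, and we denote its expectation by $\tilde{\mathbb E}$. Put

$$D=|\hat\alpha-\alpha_j|+\max_{\mathcal I}\Big|\frac1N\sum_{i\in\mathcal I}(g_i^2-1)\Big|,\qquad \beta=\max_i|\tilde{\mathbb E}g_i^2-1|.$$

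**Lemma 6.** *The following hold uniformly on $\mathcal K_R$.*

(i) *$|\log Z|\le C$, $\tilde{\mathbb E}e^{cND^2}\le C$ and $\tilde{\mathbb E}e^{cg_i^2}\le C$.*

(ii) *If $\alpha$ and $\mu$ converge, then $\beta\to0$, and $\log Z$ has a limit that depends only on their limits.*

(iii) *In (S3), once $\alpha_j$ exceeds a large constant, $\beta=O(1/\alpha_j)$ and $\log Z=\alpha_0/(4\alpha_j)+O(\alpha_j^{-2})$.*

*Proof.* We first show that, for some $\eta>0$,

$$\mathbb E_\gamma[\mathcal W^{1+\eta};\text{admissible}]\le C. \tag{20}$$

For $j=0$ the weight is bounded. For $j\ge1$ and bounded $\alpha_j$, we have $\mathcal W\le Ce^{\Omega(\rho)}$, where

$$\Omega=\frac N2\sum_l(\alpha_j-\alpha_l)_+\varphi(\rho_l).$$

Each $\rho_l$ is a convex combination of $1$ and the $g_i^2$, and $(\alpha_j-\alpha_l)q_{il}=p_{il}-p_{ij}$. Jensen's inequality therefore gives

$$\Omega\le\frac12\sum_i\varphi(g_i^2)\sum_l(p_{il}-p_{ij})_+\le(1-c)\,\frac12\sum_i\varphi(g_i^2).$$

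The function $\frac12\sum_i\varphi(\cdot)$ is the Cramér transform of the vector $(g_i^2)$.

Cover the admissible range of $\rho$ by cubes of side $N^{-1/2}$. Consider a cube at distance $dN^{-1/2}$ from $(1,\dots,1)$. By Chernoff's bound for convex sets, its probability is at most $\exp(-\min\Omega/(1-c))$, where the minimum is over the cube. By Bernstein's inequality, it is also at most $Ce^{-cd^2}$. Since $\rho_l\ge1/\kappa_{jl}$, the oscillation of $\Omega$ on the cube is $O(1+d)$. Taking a weighted geometric mean of the two probability bounds shows that, for small $\eta$, the cube contributes at most $e^{C(1+d)-c'd^2}$. Summing over cubes proves (20).

Now let $\alpha$ and $\mu$ converge. Under $\gamma$, the law of large numbers gives $\hat m(z)\to m(z)+\alpha_j$ for large $z$. By (18) and bound 2, $\delta$ then converges in probability on smooth test functions. So $\mathcal B$ tends to a constant.

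By the central limit theorem, $\sqrt N(\rho-1)$ tends to a Gaussian vector, asymptotically independent of any single $g_i$. Both limits depend only on the limits of $\alpha$ and $\mu$. The uniform integrability supplied by (20) proves (ii).

For large $\alpha_j$, put $Y_l=\sqrt N\alpha_j(\rho_l-1)$ for $l\ne j$. On admissible moves, $Y$ has uniformly sub-Gaussian tails and $|\rho_l-1|\le C/\alpha_j$. Equation (17) gives $H=-\alpha_0/(2\alpha_j)+O(\alpha_j^{-2})$.

Factor $w=Q/Q'$ into linear terms and use (18) at each root. Since $dw/d\zeta=\sum_lp_l^2$, this gives

$$\int\log w\,d\delta=\frac1{N\alpha_j}\sum_{i}\sum_{l\ne j}p_{il}^2g_i^2+O(\alpha_j^{-2}).$$

Consequently,

$$\log\mathcal W=\frac1{4\alpha_j}\Big(\alpha_0+|Y|^2-\frac2N\sum_i\sum_{l\ne j}p_{il}^2g_i^2\Big)+O\Big(\frac{1+|Y|^2}{\alpha_j^2}\Big).$$

This implies (20) and $\beta=O(1/\alpha_j)$. Moreover, $\mathbb E_\gamma Y_l^2=\frac2N\sum_ip_{il}^2+O(1/\alpha_j)$. The state-dependent terms of order $1/\alpha_j$ thus cancel in expectation, which proves (iii).

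Parts (ii) and (iii), with compactness, bound $\log Z$. The other bounds in (i) hold under $\gamma$ on admissible moves, by the maximal form of Bernstein's inequality. Hölder's inequality and (20) transfer them to the reference step. ∎

### C.3 Step III: Moving a barrier

In (S2) and (S3) we also need a lower barrier. It is the inverse of the increasing bijection $\mathfrak m:(0,\min_ia_i)\to(-\alpha_1,\infty)$. In this step $x(s)$ denotes either barrier. With $z=\zeta(x(s))$, put

$$\sigma(s)=m'(z),\qquad \xi(s)=\sum_ic_i(g_i^2-1),\qquad c_i=\frac{w_i}{N(z-\zeta_i)^2m'(z)}.$$

Note that $c_i\ge0$ and $\sum_ic_i\le1$.

Call $s$ *safe* if $|s|$, $\sigma(s)$ and $|\log(x(s)/\alpha_j)|$ are bounded by a given constant, and $s+\alpha_j\ge c\alpha_j$. For the lower barrier in (S2), the last condition is replaced by $s+\alpha_0\le-c$.

**Lemma 7.** *Suppose that $s$ is safe, the move is admissible, and $D$ is sufficiently small. Then $|\sigma^+(s)-\sigma(s)|\le N^{-1/3}$, and*

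$$\log\frac{x^+(s)}{x(s)}=\frac{1+\xi(s)}{N(s+\alpha_j)}\Big(1+O(\sqrt D+N^{-1/3})\Big)+O\Big(\frac1{N^2\alpha_j}\Big). \tag{21}$$

*On a fixed interval of sufficiently large $s$, every admissible move changes $\log\Psi(s)$ by $O\big((D+N^{-1/3})/(N\alpha_j)\big)$.*

*Proof.* Integrate (16) along the segment between the two states, and freeze $b$ at its initial value. Then (15) and (18) give

$$\mathfrak m^+(Q(z))=m(z)-\frac1N\frac{Q(z)}{Q'(z)}\frac{\hat m'(z)}{\hat m(z)}+O\Big(\frac1{N^2\alpha_j}\Big). \tag{22}$$

The error comes only from freezing $b$ in smooth functions. By bounds 2 and 3, it and its derivative have the stated size.

At a safe point, $|z-\zeta_i|\ge cN^{-1/2}$ for all $i$. To estimate $\hat m(z)-m(z)-\alpha_j$, split the indices according to whether $|z-\zeta_i|>d$, and sum by parts. The far indices contribute $O(D/d)$. By admissibility, the near indices contribute $O(d\,\sigma+N^{-1/2}\log^2N)$. Taking $d=\sqrt D$ gives

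$$\hat m(z)=s+\alpha_j+O(\sqrt D+N^{-1/3}).$$

Within distance $N^{-1}\log^3N$ of $z$, we have $\hat m'\le C\log^2N$, $|\hat m''|\le C\sqrt N\hat m'$ and $|m''|\le C\sqrt N$. In this window $\hat m$ has the sign of $s+\alpha_j$. Since $\hat m$ is increasing outside its poles, no new eigenvalue reaches or crosses the window. For the lower barrier in (S3) this is immediate, as eigenvalues only increase.

The derivative of the right side of (22) is $\sigma(s)+O(N^{-1/2}\log^4N)$ throughout the window. Also $\hat m'(z)/m'(z)=1+\xi(s)$. Solving $\mathfrak m^+=s$ gives (21). The bound on $\sigma^+$ follows because $b$ changes by $O(1/N)$.

For large $s$, the point $z$ is at distance at least one from every $\zeta_i$, and $\hat m(z)\ge(s+\alpha_j)/2$ for every admissible move. Both $\xi$ and $\hat m(z)-s-\alpha_j$ are then $O(D)$. The same calculation gives the last claim. ∎

## D Comparing the raising chain with the reference chain

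### D.1 Step I: Conservation laws for the reference chain

Let $\tilde{\mathbb P}$ be the law of the chain of reference steps, stopped when it leaves $\mathcal K_R$. Let $\mathsf D=\sum_tD_t/(N\alpha_j(t))$, summed over its steps. By Lemma 7, the total change of $\log\Psi$ on a fixed interval of large $s$ is $O(\mathsf D)+o(1)$.

**Lemma 8.** *Start a stage in $\mathcal K_{R_0}$, and take $R$ sufficiently large. For each $\epsilon>0$ the following hold.*

(i) *$\tilde{\mathbb P}(\mathsf D>\epsilon)\le e^{-cN^2}$.*

(ii) *Whp the chain is never stopped.*

(iii) *In (S1) and (S2), fix $s_0>-\lim\alpha_{\rm in}$. The probability that the chain is not stopped and*

$$\Big|x_{\rm out}(s_0)-\inf_{s\ge s_0}x_{\rm in}(s)\frac{s+\alpha_{\rm out}}{s+\alpha_{\rm in}}\Big|>\epsilon \tag{23}$$

*is at most $e^{-cN}$.*

*Proof.* Lemma 6(i) gives $\tilde{\mathbb E}e^{\lambda D}\le\exp(C\lambda N^{-1/2}+C\lambda^2/N)$. Apply this at each step with $\lambda=\eta N/\alpha_j$. We obtain

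$$\tilde{\mathbb E}e^{\eta N^2\mathsf D}\le\exp(C\eta N^{3/2}\log N+C\eta^2N^2).$$

Taking $\eta$ small proves (i).

*Optimal barriers are safe.* Let $\vartheta$ be a function with $\vartheta'(s)-1/(s+\alpha_j)\le-c$ on bounded sets of $s$, throughout the stage. On a grid of spacing $1/N$, consider

$$F_t(s)=\log x_t(s)-\log|s+\alpha_j(t)|+\vartheta(s).$$

For the upper barrier we minimize over $s\ge s_0$. By (13), $x_t(s)\ge\prod_l(s+\alpha_l)$ for $s\ge0$. Hence $F_t(s)\ge(L-1)\log s+\vartheta(s)$, and minimizers are bounded for the choices of $\vartheta$ below.

Compare a minimizer with the next grid point. This shows that $z$ increases by at least $c/N$ between them, so $\sigma\le C$ at some point in between. That point is at distance at least $cN^{-1/2}$ from every $\zeta_i$, while $z$ moves by at most $1/N$. Every minimizer therefore satisfies $\sigma\le C_1$, for a fixed $C_1$.

*The minimum is nearly conserved.* Divide time into blocks of $k=\lfloor N^{1/4}\rfloor$ steps. Suppose that all $D_t\le\epsilon'$, with $\epsilon'$ small. By Lemma 7, a point that is safe at the start of a block stays safe throughout it.

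Conversely, a point $s$ with $\sigma(s)>C_1+2$ at the start cannot become a minimizer within the block. To see this, recall that $\sigma$ decreases in $s$. Choose $\bar s>s$ with $\sigma(\bar s)=C_1+2$. Then $\sigma(s)\ge\sigma(\bar s)\ge C_1+1$ throughout the block.

Let $\Xi=\max_s|\sum_{t\in\text{block}}\xi_t(s)|$, where $s$ runs over the $O(N)$ relevant grid points. Summing (21) shows that $\min F_t$ changes over a block by at most

$$\frac C{N\alpha_j}\Big(\Xi+k\big(\sqrt{\epsilon'}+N^{-1/3}\big)\Big). \tag{24}$$

An incomplete block contributes $O(k\log^2N/N)$.

Let $\bar\beta$ bound $\beta$ during the block. Since $\sum_ic_i\le1$, Lemma 6 gives, for small $\lambda>0$,

$$\tilde{\mathbb E}[e^{\lambda\Xi}\mid\text{past}]\le CN\exp\big(k(\lambda\bar\beta+C\lambda^2)\big). \tag{25}$$

In (S1) and (S2), $\bar\beta=o(1)$. Choose $\epsilon'$ and $\lambda$ as small constants. The sum of (24) over all blocks is then arbitrarily small, except with probability $e^{-cN}$.

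In (S3), take $\epsilon'=N^{-1/3}$, which bounds every $D_t$ whp. Equation (25) gives $\tilde{\mathbb E}\Xi\le k(\bar\beta+N^{-1/9})$. Now $\bar\beta=o(1)$ for bounded $\alpha_j$, and $\bar\beta=O(1/\alpha_j)$ for large $\alpha_j$. Also $\sum_t1/(N\alpha_j)=O(\log N)$. The sum of (24) is therefore $o(1)$ whp.

For (iii), take $\vartheta(s)=\log(s+\alpha_{\rm out})+\eta/(s+\alpha_{\rm in})$ with $\eta$ small. Since $x_{\rm out}$ is increasing, conservation of $\min F_t$ gives the claim.

*Confinement from above.* Take $s_0=1$ and $\vartheta(s)=1/s$. Initially $\min F$ is bounded in terms of $R_0$ alone. Whp it increases by $o(1)$ up to and including the stopping time. This bounds the minimizer $s_t$, and then $\max_ia_i/\alpha_j\le x_t(s_t)/\alpha_j$, by constants independent of $R$.

*Confinement from below.* In (S1), eigenvalues only increase. Otherwise use the lower barrier on $(-\alpha_1,-\alpha_1+c_0]$, with $c_0$ small enough that $|s+\alpha_j|\ge c_0$. Take $\vartheta(s)=-2s/c_0$ and maximize $F_t$.

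Initially $\max F$ is bounded below in terms of $R_0$. Indeed, at the right endpoint $y_1=c_0/h_1$, and either $y_1\ge\frac12\min_iy_{i1}$ or $h_1$ is bounded.

On this branch $h_1\ge1$, so $x_t(s)\le C\alpha_j(s+\alpha_1)$. A maximizer therefore stays away from the left endpoint while $\max F_t$ is bounded below. Comparison with the preceding grid point shows that it is safe. Following it through each block shows that $\max F_t$ decreases by at most (24). Hence $\min_ia_i/\alpha_j$ is bounded below independently of $R$.

Taking $R$ beyond these two bounds proves (ii). ∎

### D.2 Step II: Controlling the remainder

Call a sequence of widths *tame* if it has the following property. Whenever two sequences of spectra $a,\bar a$ lie in a fixed compact subset of $(0,\infty)$, and the difference of their measures tends weakly to zero, we have

$$\mathcal R(a)-\mathcal R(\bar a)=o(N).$$

Tameness implies that $\mathcal R$ has oscillation $O(N)$ on such spectra, since any two can be joined by boundedly many small linear moves.

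**Proposition 9.** *Every sequence of widths with convergent positive ratios is tame. Moreover, in a stage (S1) or (S2) started in $\mathcal K_{R_0}$, the law $\mathbb P$ of the raising chain has the following property. There is an event of $\mathbb P$-probability tending to one on which the chain stays in $\mathcal K_R$, all moves are admissible, $\mathsf D=o(1)$, and $\log(d\mathbb P/d\tilde{\mathbb P})=o(N)$.*

*Proof.* We first identify the remainder at the end of (S3). We claim that, uniformly on $\mathcal K_R$,

$$\mathcal R_L(a)=\mathcal R_{L-1}(a/\alpha_L)+\text{const}+O(\log N), \tag{26}$$

where the subscript is the depth.

Since $y_L=\alpha_L+O(1)$, the term $y_L-\alpha_L\log y_L$ is constant up to $O(1/\alpha_L)$. By (12), $V$ and hence $S$ agree with their versions of depth $L-1$ up to a constant and $O(1/\alpha_L)$. This error is negligible when $\alpha_L=N^6$.

Regard $f$ as the density of an $n_0\times n_0$ positive matrix $A$ with respect to $(\det A)^{-(n_0+1)/2}dA$. This measure is invariant under congruence and inversion, so

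$$f_L(A)=\mathbb E\,f_{L-1}(A^{1/2}W^{-1}A^{1/2}).$$

Here $NW$ is a standard Wishart matrix with $n_L$ degrees of freedom.

By induction from the Wishart density, $f_{L-1}\le e^{CN^2\log N}$ everywhere. Restricting each $W$ to have spectrum in $[1,2]$ shows that $f_{L-1}\ge e^{-CN^2\log N}$ on compact ranges of eigenvalues.

Furthermore, $(\det A)^{-n_{L-1}/2}f_{L-1}(A)$ is a Laplace transform in $A$, so its logarithm is convex. The two bounds thus make $\log f_{L-1}$ Lipschitz in operator norm on such ranges, with constant $CN^2\log N$. Finally, $\|W/\alpha_L-\mathrm{Id}\|\le CN^{-2}$ except with probability $e^{-cN^3}$. This proves (26).

Now consider any stage whose final widths are tame. For (S3), this means that the widths without $n_L$ are tame. On admissible paths that stay in $\mathcal K_R$, Lemma 5 gives

$$\log\frac{d\mathbb P}{d\tilde{\mathbb P}}=C_N+\mathcal E-\mathcal R_{\rm in}(a_{\rm in}),\qquad \mathcal E=\sum_t\log Z(a_t)+\mathcal R_{\rm out}(a_{\rm out}), \tag{27}$$

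with $C_N$ deterministic. These paths have probability tending to one under both laws, by §C.2 and Lemmas 2 and 8. We use (27) twice.

*First pass.* By Lemma 6, tameness and (26), the oscillation of $\mathcal E$ over these paths is $O(N)$. Hence $d\mathbb P/d\tilde{\mathbb P}\le e^{CN}$ on them. Lemma 8(i) then shows that $\mathsf D\to0$ under $\mathbb P$ as well. Restrict further to $\mathsf D\le\epsilon_N$, with $\epsilon_N\to0$ slowly, and call the resulting paths *good*.

*Second pass.* Take two good paths whose initial measures have the same limit. At all times, their transforms $\Psi$ agree up to $o(1)$ on an interval. By compactness and Lemma 3, their measures are asymptotically equal, uniformly over times with $\alpha_j\le M$, for any fixed $M$. Their final measures are also asymptotically equal, after rescaling in (S3).

By Lemma 6(ii), these times contribute $o(N)$ to the difference between the two values of $\mathcal E$. By Lemma 6(iii), later times contribute $O(N/M)$. The final remainder contributes $o(N)$ by tameness. Letting $M\to\infty$ shows that $\mathcal E$ is constant up to $o(N)$ over all good paths from either starting point.

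Good paths have probability tending to one under both laws, so (27) must be $o(N)$ on them. It follows also that the two values of $\mathcal R_{\rm in}$ differ by $o(N)$. Passing to subsequences, and using continuity of $\mathcal R$ to cover the discarded null sets, we conclude that the initial widths are tame.

We finish by induction on $L$. Depth one is tame because $\mathcal R$ is constant. At depth $L\ge2$, raise the largest ratio by one in a stage (S1), and then run (S3). Tameness passes backward through both stages. All widths are therefore tame, and the comparison above applies to every stage. ∎

## E Computing the spectra and maximum eigenvalues

All limits in this appendix are in probability. Statements about barriers and $\theta$ use the additional hypothesis of Theorem 2. Statements about measures do not.

### E.1 Step I: Raising a width by a finite amount

Consider a stage (S1) or (S2) whose initial spectrum satisfies Assumption A. By Proposition 9 and Lemma 7, $\Psi$ changes by $o(1)$ on an interval. By compactness and Lemma 3, the final measure converges to the unique measure with the same limiting transform.

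Proposition 9 also transfers Lemma 8(iii) to the raising chain. In the limit,

$$x_{\rm out}(s_0)=\inf_{s\ge s_0}x_{\rm in}(s)\frac{s+\alpha_{\rm out}}{s+\alpha_{\rm in}},\qquad s_0>-\alpha_{\rm in}. \tag{28}$$

For $\alpha_{\rm out}>\alpha_{\rm in}$, the function being minimized diverges at both ends of $(-\alpha_{\rm in},\infty)$. Thus $x_{\rm out}$ is constant on an interval immediately to the right of $-\alpha_{\rm in}$.

By (11), a barrier is strictly increasing wherever it exceeds $\theta$. The constant value must therefore equal every subsequential limit of the final maximum eigenvalue. Hence $\theta_{\rm out}$ is the infimum in (28) taken over all $s>-\alpha_{\rm in}$.

### E.2 Step II: Removing a width

We claim that removing a width $\alpha_j$ preserves $\Psi$, and that the new maximum eigenvalue tends to

$$\inf_{s>-\alpha_j}\frac{x(s)}{s+\alpha_j}. \tag{29}$$

Raise that width to a large constant $M$, using the realization $T=X_LB$. By Lemma 1, the enlarged factor satisfies $X_L^\top X_L=M(\mathrm{Id}+O(M^{-1/2}))$ whp. Each final eigenvalue, divided by $M$, is therefore within a factor $1+O(M^{-1/2})$ of the corresponding eigenvalue of $B^\top B$. It remains to find the limit at fixed $M$ and then let $M\to\infty$, using Lemma 3(i).

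*Case 1: some other width is at most $\alpha_j$.* The raising is a stage (S1), so Step I proves the claim. It also shows that the new barrier is

$$s_0\mapsto\inf_{s\ge s_0}\frac{x(s)}{s+\alpha_j},\qquad s_0>-\alpha_j. \tag{30}$$

Since $B$ is bounded above and below, the new spectrum again satisfies Assumption A.

*Case 2: $\alpha_j$ is strictly smallest.* Sort the widths as $\alpha_0<\alpha_1\le\dots\le\alpha_L$, so that $j=0$. The final multiset is $t=(\alpha_1,\alpha_2,\dots,\alpha_L,M)$. For small $\epsilon>0$, compare it with

$$t^-=(\alpha_1-\epsilon,\alpha_2,\dots,\alpha_L,M),\qquad t^+=(\alpha_1,\alpha_2+\epsilon,\dots,\alpha_L+\epsilon,M).$$

Each of $t^\pm$ can be reached by stages (S1), followed by one stage (S2) that raises $\alpha_0$. Step I applies to all of these stages, so $\Psi$ is preserved.

The multipliers in (28) are positive and decreasing in $s$. Successive infima therefore merge into one. The limiting maximum eigenvalue at $t^\pm$ is

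$$\inf_{s>-\alpha_0}x(s)\prod_{k=0}^L\frac{s+t_k^\pm}{s+\alpha_k}=(1+O(\epsilon))\inf_{s>-\alpha_0}x(s)\frac{s+M}{s+\alpha_0}.$$

By path independence, the spectra at $t^-$, $t$ and $t^+$ may be realized in that order along a single chain. Interlacing places the maximum eigenvalue at $t$ between the other two. It also shows that the distribution functions at $t^-$ and $t$ differ by $O(\epsilon)$. Letting $\epsilon\to0$ and then $M\to\infty$ proves the claim.

### E.3 Step III: Proof of the theorems

Remove the widths outside $I$ in decreasing order of size. Every removal except possibly the last falls under Case 1, so the procedure can be iterated. The transform $\Psi$ is preserved throughout. Lemma 3(ii) supplies uniqueness and formula (7). This proves Theorem 1.

Composing (30) and (29), and again merging infima, gives

$$\lambda_{\max}(K_I)\to\lambda:=\inf_{s>-\alpha_*}\hat x(s),\qquad \hat x(s)=\frac{x(s)}{\prod_{j\notin I}(s+\alpha_j)}.$$

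On the range where $x(s)=\theta$, the function $\hat x$ is strictly decreasing. That range can therefore be dropped from the infimum. Substituting $a=x(s)$ gives (9).

Clearly $\lambda\ge\max\operatorname{supp}\mu_I$. Suppose that the inequality is strict, and let $s_1$ be the largest minimizer of $\hat x$. For $s>s_1$, we have $x(s)>\theta$ and $\hat x(s)>\lambda$, and both functions are analytic.

By Theorem 1, $\mathfrak m_I(\hat x(s))=s$ for large $s$, and hence for all $s>s_1$. The function $\mathfrak m_I$ is analytic at $\lambda$, with positive derivative. So $\hat x$, and therefore $x$, continues analytically across $s_1$ with positive derivative.

If $x(s_1)>\theta$, this continuation is $x$ itself, which contradicts the minimality of $s_1$. Thus $x(s_1)=\theta$. The inverse of the continuation then extends $\mathfrak m$ analytically across $\theta$, with real values. By Lemma 3(ii), $\theta\notin\operatorname{supp}\mu$.

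Consequently, $\theta=\max\operatorname{supp}\mu$ forces $\lambda=\max\operatorname{supp}\mu_I$. This proves Theorem 2. ∎
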